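# A Volume Criterion for Efficient Estimation in the Semiparametric Partial Linear Model

Claude

*Autonomous unpublished manuscript*

**Abstract:** Wang, Brown and Cai showed that least squares on differences estimates the linear component of a partial linear model efficiently when the two nuisance functions have Hölder exponents with sum above 1/2. We replace this by a necessary and sufficient condition for a general family of nuisance classes. The classes are uniformly bounded, the errors are independent of the covariates, standard moment bounds hold, and efficiency is required uniformly over all design distributions. The condition concerns the volumes of the restrictions of the two classes to a common set of k points. It is necessary for all symmetric convex classes, and a version with determinants in place of volumes is sufficient without convexity. For quadratically convex classes, in any two dictionaries, the volume condition is both necessary and sufficient. There a difference based estimator is efficient whenever any estimator is. A parallel criterion is obtained for root-n consistency, and an exact nearest neighbor criterion for Lipschitz classes in two unrelated metrics.

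**AMS subject classifications:** Primary 62G20; secondary 62G08, 62C20.

**Keywords and phrases:** Asymptotic efficiency, difference based method, partial linear model, quadratic convexity, shattering.

## 1. Introduction

A basic question about a semiparametric model is how large its nonparametric part can be before the parametric part becomes harder to estimate. We study this question for the partial linear model

$$Y_i=a+X_i'\beta+f(U_i)+\epsilon_i,\qquad i=1,\dots,n. \tag{1}$$

The observations are i.i.d., $X_i\in\mathbb R^p$, and $U_i$ takes values in a space $\mathcal U$. The error $\epsilon_i$ is independent of $(X_i,U_i)$, with mean 0 and variance $\sigma^2$. Write

$$h(U)=E(X|U),\qquad V=X-h(U),\qquad \Sigma_*=E(VV').$$

As in [20], efficiency refers to the variance $\sigma^2\Sigma_*^{-1}$, which is the information bound under normal errors.

### Literature Review

Root-n estimation of $\beta$ was established in [16], and [14] showed that information bounds need not be attainable without restrictions on the nuisance functions. Differencing was used in [22]. The main result of Wang, Brown and Cai [20, Theorem 5] takes $\mathcal U=[0,1]$, a design density bounded below, and $f$ and $h$ Hölder with exponents $\alpha$ and $\gamma$. It states that the difference based estimator is efficient if $\alpha+\gamma>1/2$. A multivariate version is in [1].

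The closest general sufficient condition comes from the series estimator of [3]; see also [12]. It asks that the errors of approximating $f$ and $h$ by $k$ terms have product $o(k^{-1/2})$. For Hölder classes on $[0,1]^d$ this means $\alpha+\gamma>d/2$. Lower bounds at this threshold, in models that do not impose the partial linear form, are in [15]. Conditions on the accuracy of black-box nuisance estimators are given in [2] and sharpened in [7, 8, 10]. The lower bounds in those last papers are worst cases over classes with given error budgets, so they do not decide the question for a given pair of classes. We know of no earlier necessary and sufficient condition for general pairs.

Several of our tools are borrowed. Choosing weights by convex optimization is familiar from [4, 9]. Bounding eigenvalues through suprema of determinants is a technique of Banach space theory; see [13]. For a single class, the passage from volume to shattering goes back to Elton and Pajor; see [17]. Sets shattered by two classes at once appear in learning theory in [11]. Priors with correlated random signs are used in [15].

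### Main Results

Let $f$ range over a class $\mathcal F$, and the coordinates of $h$ over a class $\mathcal H$. For $u=(u_1,\dots,u_k)\in\mathcal U^k$ let

$$\mathcal F_u=\{(f(u_1),\dots,f(u_k)):f\in\mathcal F\}\subset\mathbb R^k .$$

For convex classes put $v_u(\mathcal F)=\operatorname{vol}(\mathcal F_u)^{1/k}$ and

$$v_k(\mathcal F)=\sup_{u\in\mathcal U^k}v_u(\mathcal F),\qquad v_k(\mathcal F,\mathcal H)=\sup_{u\in\mathcal U^k}v_u(\mathcal F)\,v_u(\mathcal H).$$

Suppose the classes are bounded and quadratically convex, and the moment bounds of Section 2 hold. We show that efficient estimation, uniformly over the classes and over all laws of $U$, is possible if and only if

$$v_k(\mathcal F)\to0\quad\text{and}\quad\sqrt k\,v_k(\mathcal F,\mathcal H)\to0. \tag{V}$$

Uniform root-n consistency is possible if and only if $\sqrt k\,v_k(\mathcal F,\mathcal H)$ is bounded.

For Hölder balls on $[0,1]$, condition (V) is $\alpha+\gamma>1/2$. In general it matters that both volumes are taken at the same points. Section 5 gives a pair of classes for which efficiency holds although each is a reparametrized Hölder ball with an arbitrarily small exponent. The product condition of [3] fails for that pair on every subinterval.

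### Estimation Procedure

We retain least squares on differences, but let the classes determine the differences. Assume that the σ-field of $\mathcal U$ is countably generated. Fix increasing finite partitions $\mathcal A_n$ that generate it and have at most $\sqrt n$ cells. On $[0,1]$ we use dyadic intervals. A function is identified with its vector of values at $U_1,\dots,U_n$.

Let $\mathcal W$ be the set of symmetric $n\times n$ matrices $W$ with $0\preceq W\preceq I$ that annihilate all functions constant on the cells of $\mathcal A_n$. Define

$$K(W)=\frac1n\sup_{f\in\mathcal F}f'Wf+\frac1{\sqrt n}\sup_{f\in\mathcal F,\,h\in\mathcal H}|h'Wf|,\qquad J(W)=\frac{\operatorname{tr}(I-W)}n+K(W).$$

Choose $W\in\mathcal W$ that minimizes the convex function $J$ to within $1/n$, and put $L=W^{1/2}$. Each row of $L$ sums to zero, so $D=LY$ and $Z=LX$ are differences of the data. The estimator is

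$$\hat\beta=(Z'Z)^{-1}Z'D, \tag{2}$$

with $\hat\beta=0$ if $Z'Z$ is singular. It uses the two classes but not the law of $U$. We make no claim about the cost of computing $W$ for general classes.

Section 2 gives the sufficient condition. Section 3 gives the necessary condition and the characterization. Section 4 treats testing, Section 5 contains examples, and Section 6 contains the proofs.

## 2. General Case

Throughout, $\mathcal F$ and $\mathcal H$ are nonempty classes of measurable functions bounded by a constant $M\ge1$. Each is assumed to have a countable subclass whose restrictions to any finite set are dense in those of the class. This allows $W$ to be chosen measurably, as the first acceptable member of a countable dense subset of $\mathcal W$.

Fix $B\ge3p^2$. Let $\mathcal P$ consist of all laws in model (1) for which $f\in\mathcal F$, each coordinate of $h$ is in $\mathcal H$ up to an additive constant, and

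$$E(|V|^4\mid U)\le B,\qquad \Sigma_*\succeq B^{-1}I,\qquad 0<\sigma^2\le B.$$

There is no restriction on $a$, on $\beta$ or on the law of $U$.

An estimator $\tilde\beta$ is *uniformly efficient* if, for all $c\in\mathbb R^p$ and $t>0$,

$$\limsup_{n\to\infty}\ \sup_{\mathcal P}\Big[E\min\{n(c'\tilde\beta-c'\beta)^2,t\}-\sigma^2c'\Sigma_*^{-1}c\Big]\le0. \tag{3}$$

Uniform convergence in law to $N(0,\sigma^2\Sigma_*^{-1})$ implies (3), and so does uniform attainment of the bound in mean squared error. The estimator is *uniformly root-n consistent* if $\sqrt n(\tilde\beta-\beta)=O_P(1)$ uniformly over $\mathcal P$.

For $u\in\mathcal U^k$ define

$$\Delta_u(\mathcal F)=k^{-1/2}\sup_{f_1,\dots,f_k\in\mathcal F}\big|\det\big(f_i(u_l)\big)_{i,l\le k}\big|^{1/k}.$$

Let $\Delta_k(\mathcal F)=\sup_u\Delta_u(\mathcal F)$ and $\Delta_k(\mathcal F,\mathcal H)=\sup_u\Delta_u(\mathcal F)\Delta_u(\mathcal H)$. Hadamard's inequality gives $\Delta_k(\mathcal F)\le M$.

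**Theorem 1** *(a) Suppose that*

$$\Delta_k(\mathcal F)\to0\quad\text{and}\quad\sqrt k\,\Delta_k(\mathcal F,\mathcal H)\to0. \tag{D}$$

*Then the estimator (2) is uniformly efficient, and under every law in $\mathcal P$,*

$$\sqrt n(\hat\beta-\beta)\xrightarrow{L}N(0,\sigma^2\Sigma_*^{-1}).$$

*(b) Suppose that $\sqrt k\,\Delta_k(\mathcal F,\mathcal H)$ is bounded. Then (2) is uniformly root-n consistent if $W$ is instead chosen to minimize $K$, to within $1/n$, subject to $\operatorname{tr}(I-W)\le3\lceil n/(6B^2)\rceil$.*

**Remark 1** Let $w_j(\mathcal F)$ be the infimum, over linear spaces of dimension at most $j$, of the worst sup-norm error of approximating members of $\mathcal F$. By Lemma 2 below, (D) holds if $w_k(\mathcal F)\to0$ and $w_k(\mathcal F)w_k(\mathcal H)=o(k^{-1/2})$. Thus (D) contains the product condition for series estimators. When $X$ is independent of $U$ we may take $\mathcal H=\{0\}$, and only the first half of (D) remains.

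The main work is to show that good differences exist for every design.

**Lemma 1** *Let $0<\delta<1$ and $k=\lceil\delta n\rceil$. For $n\ge n_0(\delta,M)$ and any $U_1,\dots,U_n$, there is $W\in\mathcal W$ with $\operatorname{tr}(I-W)\le3k$ and*

$$K(W)\le\frac{30}\delta\Big[\Delta_k(\mathcal F)^2+\sqrt n\,\Delta_k(\mathcal F,\mathcal H)\Big]+\frac4{\sqrt n}.$$

## 3. Convex Case

We now take the classes to be convex and symmetric about zero. Let $\mathcal P_0$ consist of the laws in $\mathcal P$ with $\epsilon\sim N(0,1)$ and with $V\sim N(0,I)$ independent of $U$.

**Theorem 2** *Let $\mathcal F$ and $\mathcal H$ be symmetric and convex.*

*(a) If a uniformly efficient estimator exists, then (V) holds.*

*(b) If a uniformly root-n consistent estimator exists, then $\sqrt k\,v_k(\mathcal F,\mathcal H)$ is bounded.*

*Both statements remain true when uniformity is required only over $\mathcal P_0$.*

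Call a symmetric convex class *round* if $\Delta_u(\mathcal F)\le C_0v_u(\mathcal F)$ for some $C_0$ and all $k$ and $u$.

The main examples are the *quadratically convex* classes, in the sense of [5]. These have the form

$$\mathcal F=\Big\{\sum_j\theta_j\phi_j:\theta\in\Theta\Big\},$$

where the series converge pointwise, the set $\{(\theta_j^2)_j:\theta\in\Theta\}$ is convex, and $\tilde\theta\in\Theta$ whenever $|\tilde\theta_j|\le|\theta_j|$ for all $j$ and some $\theta\in\Theta$. The functions $\phi_j$ need not be orthogonal or linearly independent, and $\mathcal H$ may use a different dictionary. Hyperrectangles, ellipsoids and Besov bodies with both integrability indices at least 2 are of this kind, as are finite sums of such classes.

**Theorem 3** *Let $\mathcal F$ and $\mathcal H$ be quadratically convex, or more generally round. The following are equivalent.*

1. *A uniformly efficient estimator of $\beta$ exists.*
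2. *Condition (V) holds.*
3. *The difference based estimator (2) is uniformly efficient.*

*Moreover, a uniformly root-n consistent estimator exists if and only if $\sqrt k\,v_k(\mathcal F,\mathcal H)$ is bounded.*

**Remark 2** Necessity uses uniformity over designs. The unfavorable laws of $U$ are discrete and change with $n$. We do not claim that (V) is necessary for one fixed law of $U$.

**Remark 3** For classes that are not round, Theorems 1 and 2 leave a gap that we do not close. Condition (D) is then not always necessary. Among Borel functions on $[0,1]$ bounded by 1, let $\mathcal F$ contain those of total variation at most 1, and let $\mathcal H$ contain all of them. Step functions and Hadamard matrices give $\sqrt k\,\Delta_k(\mathcal F,\mathcal H)\ge1$ when $k$ is a power of 2. However, centering within blocks of at most $n^{1/4}$ consecutive observations, cut at the cell boundaries, gives $\|Wf\|_1\le n^{1/4}$ and $J(W)\to0$. The proof of Theorem 1(a) needs nothing more.

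## 4. Testing the Linear Component

Let $C$ be an $r\times p$ matrix of rank $r$. To test $H_0:C\beta=0$, put

$$\hat\sigma^2=\frac{|D-Z\hat\beta|^2}n,\qquad F=\frac{\hat\beta'C'\{C(Z'Z)^{-1}C'\}^{-1}C\hat\beta}{r\hat\sigma^2}.$$

**Theorem 4** *Assume (D). Fix a law in $\mathcal P$, except that $\beta=\beta_0+b/\sqrt n$ with $C\beta_0=0$. Then $rF$ converges in law to a $\chi^2_r$ distribution with noncentrality $\sigma^{-2}b'C'(C\Sigma_*^{-1}C')^{-1}Cb$.*

**Remark 4** The corresponding result in [20] assumes normal errors and $\alpha>1/2$. Neither is needed here.

## 5. Examples

We first check that the criterion returns the known threshold.

**Corollary 1** *For Hölder balls on $[0,1]^d$ with exponents $\alpha,\gamma>0$, uniform efficiency is possible if and only if $\alpha+\gamma>d/2$. Uniform root-n consistency is possible if and only if $\alpha+\gamma\ge d/2$.*

Next let $\varrho_1,\varrho_2\le1$ be separable pseudometrics on $\mathcal U$, with each $\varrho_j(\cdot,u)$ measurable. No relation between them is assumed. Points that are close for the purpose of removing $f$ may therefore be far apart for the purpose of removing $h$. Let

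$$\operatorname{Lip}(\varrho)=\{f:|f|\le1,\ |f(u)-f(u')|\le\varrho(u,u')\text{ for all }u,u'\}.$$

For $u\in\mathcal U^k$ let $r_j(i)=\min_{l\ne i}\varrho_j(u_i,u_l)$, and put

$$\psi_k=\sup_{u\in\mathcal U^k}\ \min_{i\le k}\ r_1(i)\,r_2(i).$$

**Corollary 2** *Let $\mathcal F=\operatorname{Lip}(\varrho_1)$ and $\mathcal H=\operatorname{Lip}(\varrho_2)$. Uniform efficiency is possible if and only if $\varrho_1$ is totally bounded and $\psi_k=o(k^{-1/2})$, and in that case (2) attains it. Uniform root-n consistency is possible if and only if $\psi_k=O(k^{-1/2})$.*

For an explicit case, let $0<q<1$ and $0<\alpha\le1$. Let $G_q$ be the distribution function of a number in $[0,1]$ whose binary digits are i.i.d. Bernoulli($q$). Take

$$\varrho_1(u,u')=|G_q(u)-G_q(u')|^\alpha,\qquad \varrho_2(u,u')=|G_{1-q}(u)-G_{1-q}(u')|^\alpha .$$

Over a dyadic interval of length $2^{-j}$, the increments of $G_q$ and $G_{1-q}$ have product $\{q(1-q)\}^j$. If $k>2^j$, two of any $k$ points share such an interval, so $\psi_k\le\{q(1-q)\}^{j\alpha}$. The $2^j$ midpoints give a lower bound of the same order for $\psi_{2^j}$. Hence uniform efficiency is possible exactly when

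$$\alpha\log_2\frac1{q(1-q)}>\frac12 .$$

For any $\alpha$, this holds once $q$ is small enough. Yet each class becomes a Hölder ball of exponent $\alpha$ after a continuous change of variable. Its widths $w_k$ therefore have order $k^{-\alpha}$ on every subinterval, and the product condition requires $\alpha>1/4$ whatever the value of $q$.

## 6. Proofs

Singular values $s_j(\cdot)$ and eigenvalues are listed in decreasing order of modulus and continued by zeros. We repeatedly use $k!\ge(k/e)^k$. One consequence is that if $x_j\ge0$ is $o(j^{-t})$ with $t\ge0$, then $(x_1\cdots x_k)^{1/k}=o(k^{-t})$. The same holds with $O$ in place of $o$.

### 6.1. Technical Lemmas

**Lemma 2** $\Delta_k(\mathcal F)\le\sqrt{2e}\,\big(\prod_{j=1}^kw_{\lfloor j/2\rfloor}(\mathcal F)\big)^{1/k}$.

**Proof.** The Frobenius distance from a matrix $(f_i(u_l))_{i,l\le k}$ to the matrices of rank at most $m$ is at most $kw_m$. Hence $\sum_{j>m}s_j^2\le k^2w_m^2$. Taking $m=\lfloor j/2\rfloor$ gives $s_j\le k\sqrt{2/j}\,w_{\lfloor j/2\rfloor}$. Multiply over $j\le k$. ∎

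**Lemma 3** *A quadratically convex class is round, with $C_0=1/2$.*

**Proof.** Symmetry is clear. Convexity follows from $|t\theta_j+(1-t)\tilde\theta_j|^2\le t\theta_j^2+(1-t)\tilde\theta_j^2$.

Let $f_i=\sum_j\theta_{ij}\phi_j$ for $i\le k$. By passing to a limit we may assume that the sums are finite. Put $\tau_j^2=k^{-1}\sum_i\theta_{ij}^2$, so that $\tau\in\Theta$, and discard indices with $\tau_j=0$. Define vectors in $\mathbb R^k$ by

$$x_j=\tau_j(\phi_j(u_l))_{l\le k},\qquad y_j=(\theta_{ij}/\tau_j)_{i\le k}.$$

Then $|y_j|=\sqrt k$ and $(f_i(u_l))=\sum_jy_jx_j'$. The Cauchy–Binet formula and Hadamard's inequality give

$$|\det(f_i(u_l))|\le k^{k/2}\sum_{|I|=k}|\det(x_j)_{j\in I}|.$$

The set $\{\sum_jt_jx_j:|t_j|\le1\}$ is contained in $\mathcal F_u$. By the formula for the volume of a zonotope [19], its volume is $2^k\sum_{|I|=k}|\det(x_j)_{j\in I}|$. ∎

We say that $\mathcal F$ *shatters* $u_1,\dots,u_m$ *with margins* $b_1,\dots,b_m>0$ if $\mathcal F_u$ contains every vector $(\pm b_1,\dots,\pm b_m)$. Margins are at most $M$. For a convex class they can be reduced at will.

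**Lemma 4** *Let $\mathcal F$ and $\mathcal H$ be symmetric and convex.*

*(a) Suppose $\limsup\sqrt k\,v_k(\mathcal F,\mathcal H)>1200\kappa>0$. Then for arbitrarily large $m$, some $m$ points are shattered by $\mathcal F$ with margins $b_l$ and by $\mathcal H$ with margins $g_l$, where $b_lg_l\ge\kappa/\sqrt m$ for every $l$.*

*(b) Suppose $\limsup v_k(\mathcal F)>0$. Then for some $b>0$, $\mathcal F$ shatters arbitrarily large sets with all margins equal to $b$.*

**Proof.** (a) Put $\Phi_k=v_k(\mathcal F,\mathcal H)^k$ and $c=600\kappa$. If $\Phi_k\le ck^{-1/2}\Phi_{k-1}$ for all large $k$, then $\limsup\sqrt k\,\Phi_k^{1/k}\le c\sqrt e$, contrary to assumption. So for infinitely many $k$ there is $u\in\mathcal U^k$ with

$$\operatorname{vol}(\mathcal F_u)\operatorname{vol}(\mathcal H_u)>ck^{-1/2}\Phi_{k-1}.$$

Both volumes are then positive. Let $u^{(i)}$ be $u$ with its $i$th point removed, and set

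$$b_i=\frac{\operatorname{vol}(\mathcal F_u)}{16\operatorname{vol}(\mathcal F_{u^{(i)}})},\qquad g_i=\frac{\operatorname{vol}(\mathcal H_u)}{16\operatorname{vol}(\mathcal H_{u^{(i)}})}.$$

Then $b_ig_i\ge c/(256\sqrt k)$ for every $i$.

Let $T_1$, $T_2$ and $\lambda$ be independent and uniform on $\mathcal F_u$, $\mathcal H_u$ and $\{-1,1\}^k$. With coordinatewise products, put $x=T_1-b\lambda$ and $y=T_2-g\lambda$. Given $(x,y)$, the vector $\lambda$ is uniform on

$$\mathcal S_{x,y}=\{\mu\in\{-1,1\}^k:x+b\mu\in\mathcal F_u,\ y+g\mu\in\mathcal H_u\}.$$

Lines parallel to the $i$th axis meet $\mathcal F_u$ in intervals, and the projection along that axis is $\mathcal F_{u^{(i)}}$. Hence moving $T_1$ by $2b_i$ in a given direction along the axis takes it out of $\mathcal F_u$ with probability at most

$$2b_i\operatorname{vol}(\mathcal F_{u^{(i)}})/\operatorname{vol}(\mathcal F_u)=1/8.$$

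The same holds for $T_2$. So flipping $\lambda_i$ keeps $\lambda$ in $\mathcal S_{x,y}$ with probability at least $3/4$. It follows that for some $(x,y)$, the points of $\mathcal S=\mathcal S_{x,y}$ have on average at least $3k/4$ neighbors in $\mathcal S$.

For $\lambda$ uniform on $\mathcal S$, the chain rule for entropy in bits gives

$$\log_2|\mathcal S|\ge\sum_iH(\lambda_i\mid\lambda_j,\ j\ne i).$$

The right side equals the average number of neighbors, so $|\mathcal S|\ge2^{3k/4}$. Sauer's lemma [18] says that if $|\mathcal S|>\sum_{j<m}\binom kj$, then $\mathcal S$ realizes every sign pattern on some $m$ coordinates. Since $\sum_{j\le k/5}\binom kj\le2^{0.73k}$, there is such a set $I$ of $m\ge k/5$ coordinates.

Given a pattern on $I$, choose $\mu,\tilde\mu\in\mathcal S$ realizing it and its negative. By symmetry and convexity, $b(\mu-\tilde\mu)/2\in\mathcal F_u$ and $g(\mu-\tilde\mu)/2\in\mathcal H_u$. So both classes shatter $(u_i)_{i\in I}$, and $b_ig_i\ge c/(256\sqrt{5m})\ge\kappa/\sqrt m$.

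(b) Take $\Phi_k=v_k(\mathcal F)^k$ and $0<c<\limsup v_k(\mathcal F)$. Then $\Phi_k>c\,\Phi_{k-1}$ infinitely often. The same argument without $T_2$ gives margins at least $c/16$. ∎

**Lemma 5** *Let the classes be symmetric and convex, and let $s>0$. Every estimator satisfies*

$$\sup_{\mathcal P_0}E\min\{n(\tilde\beta_1-\beta_1)^2,4s^2\}\ge1/\mathcal I$$

*in each of the following cases.*

*(a) Both classes shatter the same $m$ points, with margins $b_l,g_l\le\eta$ such that $b_lg_l=\vartheta>0$ for all $l$. For $\nu=1+n/m$, any $\tau\ge0$ and any $0<\omega_0<1$,*

$$\mathcal I=1+\eta^2+\frac{\pi^2}{s^2}-2\tau(1-\eta\sqrt\nu)+\tau^2\Big[\frac\nu{1-\omega_0}+\frac{\pi^2}{\omega_0^2n\vartheta^2}\Big]. \tag{4}$$

*(b) $\mathcal F$ shatters $m=n$ points with all margins equal to $b\le1/2$, and $\mathcal I=1-b^2/2+\pi^2/s^2$.*

**Proof.** Set $a=0$. Give the last $p-1$ coordinates of $X$ conditional mean zero and coefficient zero. They are then independent noise, and we may assume $p=1$.

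(a) Let $U$ be uniform on the $m$ points. Draw independent pairs of signs $(\lambda_l,\mu_l)$ with probabilities $(1+\omega\lambda\mu)/4$. Choose $h$ and $f$ with $h(u_l)=g_l\lambda_l$ and $f(u_l)=b_l\mu_l$. Averaging over the signs gives a smooth model with parameters $(\beta,\omega)$. Given the design, the groups of observations at different points are independent.

Consider one group, with $N$ observations $(x_j,y_j)$, and drop the index $l$. Put

$$r_j=y_j-\beta x_j,\qquad \xi=\tanh\Big(g\sum x_j\Big),\qquad \zeta=\tanh\Big(b\sum r_j\Big).$$

Let $E_0$ denote expectation at $(\beta,0)$. Under this law $x$ and $r$ are independent, $\xi=E_0(\lambda|x)$ and $\zeta=E_0(\mu|r)$. The likelihood ratio of $(\beta,\omega)$ to $(\beta,0)$ is $1+\omega\xi\zeta$. With $G$ standard normal,

$$E_0\xi^2=E_0\lambda\xi=E\tanh(g^2N+g\sqrt N\,G)\le g^2N,$$

because $\tanh$ is odd and 1-Lipschitz. Likewise $E_0\zeta^2\le b^2N$.

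The scores of the group are

$$\dot\ell_\beta=E\Big(\sum x_j\epsilon_j\,\Big|\,x,r\Big)=\sum x_jr_j-b\,E(\mu|x,r)\sum x_j,\qquad \dot\ell_\omega=\frac{\xi\zeta}{1+\omega\xi\zeta}.$$

For $|\omega|\le\omega_0$ we obtain

$$E\dot\ell_\beta^2\le N(1+\eta^2),\qquad E\dot\ell_\omega^2\le\frac{\vartheta^2N^2}{1-\omega_0}.$$

Also $E_0x_j\xi=g$, $E_0r_j\zeta=b$ and $\xi\sum x_j\ge0$. Therefore

$$E\dot\ell_\beta\dot\ell_\omega=E_0(\dot\ell_\beta\,\xi\zeta)\ge Ngb-Ngb\,E_0|\zeta|\ge\vartheta N(1-\eta\sqrt N).$$

The group sizes satisfy $\sum N_l=n$ and $E\sum N_l^2\le n\nu$. By Cauchy–Schwarz, $E\sum N_l^{3/2}\le n\sqrt\nu$. So the scores of the full sample satisfy

$$E\Big(\dot\ell_\beta-\frac\tau\vartheta\dot\ell_\omega\Big)^2\le n\Big[1+\eta^2-2\tau(1-\eta\sqrt\nu)+\frac{\tau^2\nu}{1-\omega_0}\Big]. \tag{5}$$

We finish with the van Trees argument [6]. The density $t^{-1}\cos^2(\pi z/(2t))$ on $[-t,t]$ has Fisher information $\pi^2/t^2$. Give $\beta$ and $\omega$ independent priors of this form, with $t=s/\sqrt n$ and $t=\omega_0$. Let $\bar\beta$ be the projection of $\tilde\beta$ on $[-s/\sqrt n,s/\sqrt n]$, so that

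$$n(\bar\beta-\beta)^2\le\min\{n(\tilde\beta-\beta)^2,4s^2\}.$$

If $\mathsf p$ is the joint density of data and parameters, integration by parts gives

$$E\big[(\bar\beta-\beta)(\partial_\beta-\tau\vartheta^{-1}\partial_\omega)\log\mathsf p\big]=1.$$

By (5), the second factor has second moment at most $n\mathcal I$. The Cauchy–Schwarz inequality proves (a).

(b) Use $h=0$, independent fair signs $\mu_l$, and the single parameter $\beta$. The score of a group is $\sum x_jE(\epsilon_j|r)$. Since $\epsilon_j-E(\epsilon_j|r)=-b(\mu-\zeta)$, its second moment is

$$N\{1-b^2(1-E\zeta^2)\}\le N(1-b^2+b^4N).$$

The total information is at most $n(1-b^2+2b^4)\le n(1-b^2/2)$. Conclude as in (a). ∎

### 6.2. Proof of Lemma 1

*Step 1: duality.* We have $K(W)=\sup_{T\in\mathcal T}\operatorname{tr}(WT)$, where $\mathcal T$ is the convex hull of the matrices

$$n^{-1}ff'\pm n^{-1/2}\tilde fh',\qquad f,\tilde f\in\mathcal F,\ h\in\mathcal H.$$

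The set $\{W\in\mathcal W:\operatorname{tr}(I-W)\le3k\}$ is compact and convex. By the minimax theorem, it suffices to find for each $T\in\mathcal T$ a member of this set for which $\operatorname{tr}(WT)$ obeys the stated bound.

Write $T=\sum_i\pi_i(n^{-1}f_if_i'\pm n^{-1/2}\tilde f_ih_i')$, a finite convex combination. Let $\mathbf F$ have columns $\sqrt{\pi_i/2}\,f_i$ and $\sqrt{\pi_i/2}\,\tilde f_i$. Let $\mathbf H$ have the corresponding columns $0$ and $\pm\sqrt{\pi_i/2}\,h_i$. For $W\succeq0$,

$$\operatorname{tr}(WT)\le\frac2n\operatorname{tr}(W\mathbf F\mathbf F')+\frac2{\sqrt n}\operatorname{tr}(W\mathbf F\mathbf H'). \tag{6}$$

*Step 2: singular values.* Denote the squared column weights by $p_j$, so that $\sum p_j=1$, and write $p_I=\prod_{j\in I}p_j$. Apply the Cauchy–Binet formula over the $k$-subsets of the design. The $k\times k$ minor of $\mathbf H'\mathbf F$ with rows $I$ and columns $I'$ has modulus at most

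$$\sqrt{p_Ip_{I'}}\binom nk\{k\Delta_k(\mathcal F,\mathcal H)\}^k\le\sqrt{p_Ip_{I'}}\,\{en\Delta_k(\mathcal F,\mathcal H)\}^k.$$

The product of the $k$ largest squared singular values is at most the sum of the squared $k\times k$ minors. Also $\sum_{|I|=k}p_I\le1/k!$. Hence

$$\prod_{j\le k}s_j(\mathbf H'\mathbf F)\le\{e^2\Delta_k(\mathcal F,\mathcal H)/\delta\}^k\le x^k,\qquad x:=\frac{e^2\Delta_k(\mathcal F,\mathcal H)}\delta+\frac1n. \tag{7}$$

The same argument applied to $\mathbf F'\mathbf F$ gives $s_k(\mathbf F)^2\le e^2\Delta_k(\mathcal F)^2/\delta$.

*Step 3: removing the large directions of $\mathbf F$.* Let $Q_0$ be the orthogonal projection whose kernel consists of the functions constant on the cells of $\mathcal A_n$. The kernel has dimension $r\le\sqrt n$.

Obtain $Q$ from $Q_0$ by also projecting out the first $k$ left singular vectors of $Q_0\mathbf F$, using only those with nonzero singular value. Then $Q\mathbf F=Q_0\mathbf F\Pi$, where $\Pi$ projects out the corresponding right singular vectors. Moreover,

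$$\operatorname{tr}(Q\mathbf F\mathbf F')\le n\,s_k(\mathbf F)^2\le ne^2\Delta_k(\mathcal F)^2/\delta. \tag{8}$$

*Step 4: removing the large eigenvalues of the cross term.* Let $A=Q\mathbf F\mathbf H'Q$, which need not be symmetric. Its nonzero eigenvalues, with multiplicities, are those of

$$\Gamma=\mathbf H'Q\mathbf F=\mathbf H'Q_0\mathbf F\Pi.$$

We have $s_1(\Gamma)\le nM^2$. Since $\mathbf H'Q_0\mathbf F-\mathbf H'\mathbf F$ has rank at most $r$, we also have $s_{j+r}(\Gamma)\le s_j(\mathbf H'\mathbf F)$.

Weyl's inequality [21] states that $\prod_{j\le m}|\lambda_j(\Gamma)|\le\prod_{j\le m}s_j(\Gamma)$ for every square matrix $\Gamma$ and every $m$. With (7) it yields $|\lambda_{k+r}(A)|^{k+r}\le(nM^2)^rx^k$. Since $x\ge1/n$ and $r/k\le1/(\delta\sqrt n)$,

$$|\lambda_{k+r}(A)|\le x\,(n^2M^2)^{r/k}\le2x\qquad\text{for }n\ge n_0(\delta,M).$$

Let $\mathcal E$ be the real invariant subspace of $A$ belonging to the eigenvalues of modulus greater than $2x$. Its dimension is less than $k+r$. Because $A$ is invertible on $\mathcal E$, this subspace lies in the range of $Q$. Let $P_{\mathcal E}$ be the orthogonal projection onto it, and put

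$$W=Q-P_{\mathcal E}.$$

Then $W$ is an orthogonal projection in $\mathcal W$, and $\operatorname{tr}(I-W)\le2k+2r\le3k$ for large $n$. Furthermore,

$$\operatorname{tr}(W\mathbf F\mathbf H')=\operatorname{tr}A-\operatorname{tr}(A|_{\mathcal E}).$$

This is the sum of the remaining eigenvalues, so it is at most $2nx$. Substituting this and (8) in (6), and using $W\preceq Q$, gives

$$\operatorname{tr}(WT)\le2e^2\Delta_k(\mathcal F)^2/\delta+4\sqrt n\,x.$$

Since $4e^2<30$, the lemma follows. ∎

### 6.3. Proofs of Theorems

**Proof of Theorem 1.** Here $X$, $h$ and $V$ are $n\times p$ matrices, and $U$ is the whole design. As $W$ annihilates constants, we may assume that $a=0$ and that the coordinates of $h$ are in $\mathcal H$. Stochastic orders are uniform over $\mathcal P$ until we fix a law.

Given $U$, the matrix $W$ is fixed and the rows of $V$ are independent and centered. Thus $h'WV=O_P(\sqrt n)$, while $V'V=n\Sigma_*+O_P(\sqrt n)$. For $S=Z'Z=X'WX$ this gives

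$$\frac Sn=\Sigma_*+\frac{h'Wh}n-\frac{V'(I-W)V}n+O_P(n^{-1/2}). \tag{9}$$

Using $W^2\preceq W$, we also have

$$E\{\operatorname{tr}V'(I-W)V\mid U\}\le B\operatorname{tr}(I-W),\qquad E\{|X'Wf|^2\mid U\}\le n\{pK(W)^2+BK(W)\}. \tag{10}$$

When $S$ is invertible, $\hat\beta-\beta=S^{-1}X'W(f+\epsilon)$. Since $X'W^2X\preceq S$,

$$E\{(c'\hat\beta-c'\beta)^2\mid X,U\}\le\sigma^2c'S^{-1}c+(c'S^{-1}X'Wf)^2. \tag{11}$$

(a) By Lemma 1 and (D), $\limsup_n\sup_UJ(W)\le3\delta$ for every $\delta$. So $J(W)\to0$ uniformly over designs. By (9) and (10),

$$S/n\succeq\Sigma_*-o_P(1)I,\qquad X'Wf=o_P(\sqrt n).$$

Hence $n$ times the right side of (11) is at most $\sigma^2c'\Sigma_*^{-1}c+o_P(1)$. The loss in (3) is bounded, so (3) follows.

Now fix a law, and let $h_n$ be the conditional expectation of $h$ given the partition $\mathcal A_n$. By martingale convergence, $h_n\to h$ in $L^2$. Since $Wh_n=0$,

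$$\operatorname{tr}(h'Wh)\le\sum_i|h(U_i)-h_n(U_i)|^2=o_P(n).$$

Therefore $S/n\to\Sigma_*$ in probability. Also

$$X'W\epsilon-V'\epsilon=h'W\epsilon-V'(I-W)\epsilon$$

has second moment $o_P(n)$ given $U$. Consequently

$$\sqrt n(\hat\beta-\beta)=\Sigma_*^{-1}n^{-1/2}\sum_iV_i\epsilon_i+o_P(1),$$

and the central limit theorem applies.

(b) Lemma 1 with $\delta=1/(6B^2)$ gives $K(W)=O(1)$. Given $U$, the variable $\operatorname{tr}V'(I-W)V$ has mean at most $n/(2B)+O(1)$. Its variance is $O(n)$, by the fourth moment bound and $\operatorname{tr}\{(I-W)^2\}\le n$. So (9) gives $S/n\succeq\{1/(2B)-o_P(1)\}I$. Now apply (10) and (11). ∎

**Proof of Theorem 2.** We begin by adjusting margins. Suppose both classes shatter $m$ points with $b_lg_l\ge\kappa/\sqrt m$, and let $0<\eta\le1$. Since margins are at most $M$,

$$\min(b_l,\eta)\min(g_l,\eta)\ge\min\Big\{\eta^2,\frac{\kappa\eta}{M\sqrt m}\Big\}.$$

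For large $m$ we can therefore reduce the margins so that Lemma 5(a) applies with $\vartheta=\kappa\eta/(M\sqrt m)$.

(a) On $\mathcal P_0$ the variance bound for $\beta_1$ is 1. To contradict (3), it suffices to make $\mathcal I$ smaller than a constant below 1 for a fixed $s$ and infinitely many $n$.

If $v_k(\mathcal F)\not\to0$, Lemmas 4(b) and 5(b) do this for large $s$.

If $\sqrt k\,v_k(\mathcal F,\mathcal H)\not\to0$, Lemma 4(a) applies for some $\kappa>0$. For an integer $R\ge5$, take

$$n=Rm,\qquad\eta=1/R,\qquad s=R,\qquad\omega_0=1/2.$$

Then $\eta\sqrt\nu\le1/2$ and $n\vartheta^2=\kappa^2/(M^2R)$. The bracket in (4) is at most $C_1R$, where $C_1=4+4\pi^2M^2/\kappa^2$. With $\tau=1/(2C_1R)$,

$$\mathcal I\le1+\frac{1+\pi^2}{R^2}-\frac1{4C_1R}.$$

For a large fixed $R$, this bound is below 1 and does not depend on $m$.

(b) Suppose $\sqrt k\,v_k(\mathcal F,\mathcal H)$ is unbounded. Then Lemma 4(a) applies for every $\kappa$. For $0<\eta\le1/2$ take

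$$\kappa=M\eta^{-3},\qquad n=\lceil\eta m\rceil,\qquad s=\eta^{-1/2},\qquad\omega_0=\eta,\qquad\tau=1.$$

For large $m$ we have $\nu\le1+2\eta$ and $n\vartheta^2\ge\eta^{-3}$. Then (4) gives $\mathcal I\le C_2\eta=C_2/s^2$ with an absolute constant $C_2$. Thus for every large $s$,

$$\limsup_n\ \sup_{\mathcal P_0}E\min\{n(\tilde\beta_1-\beta_1)^2/s^2,4\}\ge1/C_2.$$

For a uniformly root-n consistent estimator, the left side tends to zero as $s\to\infty$. This is a contradiction. ∎

**Proof of Theorem 3.** By Lemma 3 it suffices to treat round classes. For them, $\Delta_k(\mathcal F)$ and $\Delta_k(\mathcal F,\mathcal H)$ are bounded by constant multiples of $v_k(\mathcal F)$ and $v_k(\mathcal F,\mathcal H)$. Theorem 1 gives sufficiency and Theorem 2 gives necessity. ∎

**Proof of Theorem 4.** When $Z'Z$ is invertible, $\hat\beta-\beta$, $Z'Z$ and $\hat\sigma^2$ do not depend on $\beta$. By the proof of Theorem 1, it remains only to show that $\hat\sigma^2$ is consistent. We have

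$$D-Z\hat\beta=L\epsilon+Lf-Z(\hat\beta-\beta),$$

and the last two terms have squared norm $o_P(n)$. Finally, $|L\epsilon|^2=|\epsilon|^2-\epsilon'(I-W)\epsilon$, where the last quadratic form is nonnegative with mean $o(n)$. ∎

**Proof of Corollary 1.** Piecewise Taylor approximation gives $w_j(\mathcal F)=O(j^{-\alpha/d})$ and $w_j(\mathcal H)=O(j^{-\gamma/d})$. By Lemma 2, $\Delta_k(\mathcal F)\to0$ and $\Delta_k(\mathcal F,\mathcal H)=O(k^{-(\alpha+\gamma)/d})$.

Conversely, place disjoint smooth bumps at $k$ points separated by a multiple of $k^{-1/d}$. Then $\mathcal F_u$ and $\mathcal H_u$ contain cubes with sides of order $k^{-\alpha/d}$ and $k^{-\gamma/d}$. Hence $v_k(\mathcal F,\mathcal H)\ge ck^{-(\alpha+\gamma)/d}$ for some $c>0$. Apply Theorems 1 and 2. ∎

**Proof of Corollary 2.** Among any $k$ points, one has $r_1r_2\le\psi_k$. Label it $u_k$, remove it, and repeat. In the resulting order, each $u_l$ with $l\ge2$ has a $\varrho_1$-nearest predecessor and a $\varrho_2$-nearest predecessor, and the two distances have product at most $\psi_l$.

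In $(f_i(u_l))$, subtract from each column $l\ge2$ the original column of its $\varrho_1$-nearest predecessor. This is a unit triangular transformation, so it preserves the determinant. Do the same for $(h_i(u_l))$ using $\varrho_2$. Hadamard's inequality gives

$$\Delta_k(\mathcal F,\mathcal H)\le(\psi_2\cdots\psi_k)^{1/k}.$$

If $\varrho_1$ is totally bounded, then $\sup_u\min_ir_1(i)\to0$, and the same argument gives $\Delta_k(\mathcal F)\to0$. Theorem 1 now proves both sufficiency statements.

Conversely, any values with $|y_i|\le r_1(i)/2$ satisfy $|y_i-y_l|\le\varrho_1(u_i,u_l)$. They extend to a member of $\mathcal F$, namely $\min_i\{y_i+\varrho_1(\cdot,u_i)\}$ truncated to $[-1,1]$. So $\operatorname{vol}(\mathcal F_u)\ge\prod_ir_1(i)$, and similarly for $\mathcal H$. It follows that $v_k(\mathcal F,\mathcal H)\ge\psi_k$. It also follows that $v_k(\mathcal F)$ stays away from zero if $\varrho_1$ is not totally bounded. Theorem 2 proves necessity. ∎
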